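# Simulated Annealing on Convex Sets with Gap-Dependent Temperature and Radius: A Monotonicity Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simulated annealing on a convex body when the temperature is $c_k\tau(\Delta)$ and the step radius is $\rho(\Delta)$. Here, $\Delta$ is the gap between the current value and the record, and $c_k$ is a slowly varying sequence decreasing to zero. Candidates may have any history-dependent density comparable to the uniform one, and no Hastings correction is made. For continuous positive profiles $\tau,\rho$ and $c_k\log k\to\infty$, we prove that the iterates converge in probability to the optimal set, for all convex bodies and continuous objectives, if and only if both profiles are nondecreasing. For nondecreasing positive profiles, we find the critical constant of logarithmic cooling. If the radius vanishes together with the gap and has a slowly decreasing floor, then under sufficiently slow cooling the candidate points converge too, with no problem-dependent parameter.

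**Key Words.** Global optimization, simulated annealing, record-dependent schedules, weak reversibility, critical depth.

## 1. Introduction

Consider the minimization of a continuous function $f$ on a convex body $X\subset R^d$, and put

$$f^*=\min_{x\in X}f(x),\qquad B_\epsilon=\{x\in X:f(x)\le f^*+\epsilon\}.$$

Locatelli (Ref. 1) proposed that an annealing algorithm should be cold and take short steps when its current value is within $\bar\epsilon$ of the record, and should be hot and take long steps otherwise. This makes the temperature and the radius step functions of the gap to the record. We ask which functions of the gap can be used in their place.

Let $\tau,\rho$ be two functions on $[0,\infty)$, called the profiles, and let $\{c_k\},\{r_k\}$ be positive sequences tending to 0. Denote by $S(x,R)$ the closed ball with center $x$ and radius $R$. The algorithm is as follows.

Step 1. Choose $Y_0\in X$ and set $k=0$.

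Step 2. Compute the record $f_k^*=\min_{i\le k}f(Y_i)$ and the gap $\Delta_k=f(Y_k)-f_k^*$. Set

$$t_k=c_k\tau(\Delta_k),\qquad R_k=\max\{\rho(\Delta_k),r_k\}.\tag{1}$$

Step 3. Draw a candidate $X_{k+1}$ from a distribution $D_k$ on $S(Y_k,R_k)\cap X$, which may depend on the whole past.

Step 4. Set $Y_{k+1}=X_{k+1}$ with probability

$$\min\{1,\exp([f(Y_k)-f(X_{k+1})]/t_k)\},\tag{2}$$

and $Y_{k+1}=Y_k$ otherwise. Increase $k$ and return to Step 2.

If $\rho$ is bounded away from 0, the floor $r_k$ eventually plays no role. The two properties of interest are

$$\lim_{k\to\infty}P[Y_k\in B_\epsilon]=1,\qquad\forall\epsilon>0,\tag{3}$$

$$\lim_{k\to\infty}P[X_k\in B_\epsilon]=1,\qquad\forall\epsilon>0.\tag{4}$$

There is reason to doubt (3) whenever the profiles are not constant. If poor points have a larger radius, the algorithm can jump over a wall to a better point from which it cannot jump back. If poor points have a higher temperature, a gentle slope seems cheaper to climb than a cliff of the same height. Either effect could favor a basin because of its shape.

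We show that, for nondecreasing profiles, both effects disappear on the exponential scale. The reason is that a segment in $X$ passes through every level between those of its endpoints. A cliff can therefore be climbed in small increments. A long downward jump can be undone by walking back along it until the original level, and hence the original radius, is regained. Conversely, any decrease in a continuous positive profile can be turned into a ratchet which drives the iterates away from the optimum.

Section 2 reviews earlier work. Sections 3 and 4 give the assumptions and the results. Sections 5–7 contain the proofs.

## 2. Related Results in the Literature

On a finite set, Hajek (Ref. 2) showed that the critical constant of logarithmic cooling is the largest depth of a nonglobal minimum. He assumed weak reversibility: if $y$ can be reached from $x$ below a given level, then so can $x$ from $y$. Tsitsiklis (Ref. 3) treated finite chains whose transition probabilities are known only up to bounded factors.

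In continuous spaces, the results of Refs. 4 and 5 require candidate densities which are positive on the whole feasible set, so that no barrier has to be climbed. Gelfand and Mitter (Ref. 6) obtain (4) for smooth objectives and Gaussian candidates.

The closest work is that of Locatelli. Reference 7 gives a sufficient cooling condition for the two-level temperature with a constant radius. Reference 1 adds the two-level radius and proves (3) and (4). It needs conditions on the local behavior of $f$, and a threshold $\bar\epsilon$ below a problem-dependent bound which is generally unknown. References 8 and 9 study temperatures tied to the distance from the optimal value or an estimate of it, an idea which goes back to Ref. 10.

The integral of the inverse temperature, denoted below by $\Phi$, is familiar from state-dependent diffusions (Ref. 11) and energy transformations (Refs. 12 and 13). In Ref. 13, it is inserted into the acceptance rule, so that the chain is reversible by construction. The rule (1)–(2) does not have this property. Engquist, Ren, and Yang (Ref. 14) study a diffusion whose step size increases with the gap, and prove convergence for smooth objectives when $f^*$ is known.

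We know of no earlier characterization of the admissible profiles, and of no critical constant for a radius which depends on the gap. Our proofs borrow the reduction to finitely many states from Ref. 15 and the balance of flows across a cut from Ref. 16.

## 3. Assumptions for the Convergence Results

The first two assumptions are taken from Ref. 1, except that the set of global minimizers is arbitrary.

**Assumption 3.1.** The set $X$ is compact and convex with nonempty interior, and $f$ is continuous.

**Assumption 3.2.** There are constants $0<g\le G$ such that, given the past, the density of $D_k$ with respect to the uniform distribution on $S(Y_k,R_k)\cap X$ lies between $g$ and $G$.

The next assumption excludes abrupt cooling. It holds for $c_k=C(\log(k+2))^{-\alpha}$ with $C,\alpha>0$.

**Assumption 3.3.** The deterministic sequences $\{c_k\},\{r_k\}$ are positive, nonincreasing, and tend to 0. Moreover, $c_{2k}/c_k\to1$.

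**Assumption 3.4.** The profiles $\tau:[0,\infty)\to(0,\infty]$ and $\rho:[0,\infty)\to[0,\infty)$ are nondecreasing. The profile $\tau$ is finite near 0, and $\rho(z)>0$ for $z>0$.

Assumption 3.4 allows jumps. When $\tau(\Delta_k)=\infty$, we let $t_k$ be any function of the past which is at least a fixed positive constant. The rule of Ref. 7 is then included. The radius rule of Ref. 1 is not, since it corresponds to $\rho=0$ on all of $[0,\bar\epsilon]$.

The temperature profile enters the results through

$$\Phi(h)=\int_0^h dz/\tau(z).\tag{5}$$

The radius profile enters through a notion of depth. For $h>0$, an *$h$-chain from $x$* is a finite sequence $x=x_0,\dots,x_l$ in $X$ such that

$$|x_{i+1}-x_i|\le\rho(h),\qquad f(x_i)\le f(x)+h,\qquad\forall i.$$

A point $x$ with $f(x)>f^*$ is an *$h$-trap* if no $h$-chain from $x$ ends at a lower value. Let

$$h^*=\sup\{h>0:\text{an }h\text{-trap exists}\},\qquad\sup\emptyset=0.$$

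Under Assumption 3.4, an $h$-trap exists for every $h\in(0,h^*)$, and $h^*\le\Omega:=\max f-f^*$. If $\Gamma(R)$ is the value of $h^*$ for the constant radius $R$, that is, Hajek's depth, then $h^*$ is the point where the nonincreasing function $h\mapsto\Gamma(\rho(h))$ crosses the diagonal.

**Lemma 3.1.** Under Assumptions 3.1 and 3.4, if $h>h^*$, then from every $x\in X$ there is an $h$-chain to a global minimizer.

**Proof.** Since $\rho(h)>0$, the endpoints of the $h$-chains from $x$ form a closed set. Let $y$ minimize $f$ on it. As $f(y)\le f(x)$, every $h$-chain from $y$ prolongs an $h$-chain from $x$. So $y$ would be an $h$-trap if $f(y)>f^*$. □

## 4. Convergence Results

The first theorem answers the question of Section 1.

**Theorem 4.1.** Let $d\ge1$, and let $\tau,\rho:[0,\infty)\to(0,\infty)$ be continuous. Consider the algorithms which satisfy Assumptions 3.2–3.3 and $c_k\log k\to\infty$.

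(i) If both profiles are nondecreasing, then (3) holds for every such algorithm, every problem satisfying Assumption 3.1, and every starting point.

(ii) Otherwise, there exist a ball $X\subset R^d$, a $C^\infty$ function $f$ with a unique global minimizer, and $\epsilon>0$ such that, for every such algorithm and every starting point,

$$\lim_{k\to\infty}P[Y_k\in B_\epsilon]=0.$$

In (ii), the record still converges to $f^*$. The algorithm finds the optimal region but does not stay there.

For monotone profiles, the critical cooling constant is $\Phi(h^*)$.

**Theorem 4.2.** Let Assumptions 3.1–3.4 hold, and let $\rho(0)>0$.

(i) If $\liminf c_k\log k>\Phi(h^*)$, then, for every starting point,

$$\limsup_{k\to\infty}c_k\log P[Y_k\notin B_\epsilon]\le-\Phi(\epsilon),\qquad\forall\epsilon>0.\tag{6}$$

In particular, (3) holds.

(ii) If $\limsup c_k\log k<\Phi(h^*)$, there is a nonoptimal starting point from which, with positive probability, the record is never improved.

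The bound (6) involves neither $\rho$ nor the candidate distributions. As an example, $\tau(z)=(1+z)^2$ gives $\Phi<1$. With this profile, the schedule $c_k=1/\log(k+2)$ works for every problem, and

$$P[Y_k\notin B_\epsilon]\le k^{-\epsilon/(1+\epsilon)+o(1)}.$$

The last theorem concerns the candidate points.

**Theorem 4.3.** Let Assumptions 3.1–3.4 hold, and let $\rho(z)\to0$ as $z\to0$. If $c_k\le r_k$ and $c_kr_k\log k\to\infty$, then (3), (4), and (6) hold for every starting point.

For instance, one may take

$$t_k=(\log(k+2))^{-1/3},\qquad R_k=\max\{\Delta_k,t_k\}.$$

Thus a graded radius gives the conclusions (3) and (4) of Ref. 1 for every continuous objective, with no threshold $\bar\epsilon$ and without Assumptions 3.4–3.7 of that paper.

**Remark 4.1.** Monotonicity does not suffice on a finite set. Take a path of four states with values $0,2,10,1$, and propose each neighbor with probability $1/2$. Let the record be 0, and let the temperature be $c$ for gaps up to $3/2$ and 1 for larger gaps. The stationary probability of the last state is $\exp(7/c-8)$ times that of the optimal state.

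## 5. Estimates for Monotone Profiles

Assumptions 3.1–3.4 hold in Sections 5 and 6. Put $\theta=1/\tau$ and $\theta_0=\theta(0)$. Extend $\theta$ and $\rho$ to negative arguments by their values at 0, and extend $\Phi$ by (5). Then $\Phi$ is concave, nondecreasing, and $\theta_0$-Lipschitz. Let $m$ be Lebesgue measure. By convexity, for $x\in X$,

$$m(S(x,s)\cap X)\ge v(s):=m(X)\min\{1,s/\operatorname{diam}X\}^d.$$

**Stations.** Fix a reference value $\ell\in[f^*,\max f]$ for the record, and put $u=f-\ell$ and $F=\Phi\circ u$. Fix $a_0$ with $\rho(a_0)>0$, and put $\rho_0=\rho(a_0)/4$. Partition $X$ into finitely many nonempty Borel cells of diameter at most $\rho_0$, and choose a minimizer of $f$ on the closure of each cell. We call these points *stations*, and denote their number by $N$. Fix $a>\max\{a_0,f^*-\ell\}$ which is not the value of $u$ at any station, and put

$$L=\{x\in X:u(x)\le a\}.$$

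Let $\eta>0$ be smaller than $1$, $\rho_0$, $(a-a_0)/3$, and $|u(p)-a|$ for every station $p$. Note that $N$ does not depend on $\eta$. Choose $s\in(0,\eta]$ so that the balls $S(p,s)$ are disjoint and $|f(x)-f(y)|\le\eta$ whenever $|x-y|\le2s$. Put

$$\kappa=gv(s)/m(X),\qquad n=\lceil\eta^{-1/2}\rceil.$$

Let $\pi(x)=p$ if $x\in S(p,s)$ for a station $p$. Otherwise, let $\pi(x)$ be the station of the cell containing $x$. Then

$$|x-\pi(x)|\le\rho_0,\qquad u(\pi(x))\le u(x)+\eta.$$

We say that $x$ is *at* $p$ if $\pi(x)=p$ and $u(x)\le u(p)+\eta$. Every point of $S(p,s)\cap X$ is at $p$.

**Runs.** A *run* with parameter $\beta$ is given by a time $j$ and a bounded stopping time $\sigma>j$ such that $Y_k\notin L$ for $j<k<\sigma$, and

$$|f_k^*-\ell|\le\eta,\qquad|1/(\beta t_k)-\theta(\Delta_k)|\le\eta,\qquad r_k\le\eta,\qquad j\le k<\sigma.\tag{7}$$

Probabilities for a run are conditional on the history up to time $j$. By monotonicity, for $x=Y_k$ with $j\le k<\sigma$,

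$$\rho(u(x)-\eta)\le R_k\le\max\{\rho(u(x)+\eta),\eta\},\tag{8}$$

$$\beta[\theta(u(x)+\eta)-\eta]^+\le1/t_k\le\beta[\theta(u(x)-\eta)+\eta].\tag{9}$$

A *visit* is a time $k\in(j,\sigma)$ at which $Y_k$ is at a station. The visits divide $[j,\sigma]$ into *legs*.

Suppose that $k\in(j,\sigma)$ is not a visit. Then $R_k\ge4\rho_0$, so the support of $D_k$ contains $S(\pi(Y_k),s)\cap X$. All points of this set are lower than $Y_k$. Hence, with probability at least $\kappa$, the next step is a descent which ends the leg. Conditionally on the past at its start, each leg therefore satisfies

$$P[\text{length}>i]\le(1-\kappa)^{i-1}\quad(i=1,2,\dots),\qquad E[\text{length}]\le1+1/\kappa.\tag{10}$$

In this section, the constants in $O(\cdot)$ depend only on $\theta_0$ and $\Omega$. All estimates hold for $\beta$ above a threshold which may depend on the fixed data, including $\eta$, but not on the run. Factors independent of $\beta$ can thus be absorbed into $\exp\{\beta O(\sqrt\eta)\}$.

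The first two lemmas show that the cost of climbing is the increment of $F$.

**Lemma 5.1.** Let $x,y\in X$ satisfy

$$|x-y|+2s\le\rho(u(x)-2\eta).\tag{11}$$

If $j\le k<\sigma$ and $Y_k\in S(x,s)$, then the event that $\sigma\le k+n$ or $Y_{k+n}\in S(y,s)$ has conditional probability at least

$$\exp\{-\beta([F(y)-F(x)]^++O(\sqrt\eta))\}.$$

**Proof.** Put $\omega=[u(y)-u(x)]^+/n$. If $\omega>0$, choose $x=x_0,\dots,x_n=y$ on the segment $[x,y]$ with $u(x_i)=u(x)+i\omega$. If $\omega=0$, take $x_0=\dots=x_{n-1}=x$ and $x_n=y$.

Suppose that the run is in $S(x_i,s)$, with $i<n$. By (8) and (11), the candidate falls in $S(x_{i+1},s)$ with probability at least $\kappa$. By (9), it is then accepted with probability at least

$$\exp\{-\beta[\theta(u(x_i)-2\eta)+\eta](\omega+2\eta)\}.$$

Since $\theta$ is nonincreasing,

$$\sum_{i<n}\theta(u(x_i)-2\eta)\,\omega\le[F(y)-F(x)]^++\theta_0(2\eta+\omega).$$

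Here $\omega\le\Omega\sqrt\eta$. The remaining terms sum to at most $\eta\Omega+2n\eta(\theta_0+1)=O(\sqrt\eta)$. □

**Lemma 5.2.** The conditional probability that a leg starting at $x$ reaches $\{u\ge H\}$ before time $\sigma$ is at most

$$\exp\{-\beta(\Phi(H)-F(x)-O(\sqrt\eta))\}.$$

**Proof.** We may assume that $u(x)<H\le\max u$. Define

$$\Psi(z)=\int_0^z[\theta(z'+\eta)-\eta]^+dz',\qquad\nu(z)=m\{u\le z\},\qquad\Lambda=G/(\kappa v(\rho_0)).$$

Let $M_k$ be the maximum of $u$ along the leg up to time $k$, and put

$$V_k=\exp\{\beta\Psi(M_k)-\Lambda\nu(M_k)\}.$$

By (9) and the monotonicity of $\theta$, a candidate $y$ with $u(y)>M_k$ is accepted with probability at most $\exp\{-\beta[\Psi(u(y))-\Psi(M_k)]\}$. So, given the past,

$$E[V_{k+1};M_{k+1}>M_k]\le V_k\int_{u(y)>M_k}\exp\{-\Lambda[\nu(u(y))-\nu(M_k)]\}\,D_k(dy).$$

At the first step of the leg, we bound the integral by 1. At later steps, $D_k$ has Lebesgue density at most $G/v(\rho_0)$. Moreover, for every $\zeta>0$,

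$$m\{y:u(y)>M_k,\ \nu(u(y))-\nu(M_k)\le\zeta\}\le\zeta.$$

The integral is then at most $G/(\Lambda v(\rho_0))=\kappa$.

Now reset $V$ to 0 if a step other than the first ends the leg by a descent. At each such step, this has probability at least $\kappa$. Stopped at the end of the leg, $V$ is therefore a nonnegative supermartingale after the first step, and its mean is at most twice its initial value. By the maximal inequality, the required probability is at most

$$2\exp\{\Lambda m(X)-\beta[\Psi(H)-\Psi(u(x))]\}.$$

Finally, $\Psi(H)-\Psi(u(x))\ge\Phi(H)-F(x)-\eta(\theta_0+\Omega)$. □

Next, we prove a form of weak reversibility. Let $A$ be a nonempty set of stations outside $L$. By the choice of $\eta$, the set $\tilde A=\pi^{-1}(A)$ is disjoint from $L$. Let $H_A$ be the infimum of the numbers $H$ for which there exist

$$x\in\tilde A,\quad y\in X\setminus\tilde A,\qquad u(x),u(y)\le H,\qquad|x-y|\le\rho(H).\tag{12}$$

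It is finite, because $X$ is connected and $L\ne\emptyset$.

**Lemma 5.3.**

(i) Every step of a run from $X\setminus\tilde A$ into $\tilde A$ has an endpoint with $u\ge H_A-\eta$.

(ii) There is $q\in A$ with the following property. After each visit to $q$, the run ends or visits a station outside $A$ within $3n$ steps, with conditional probability at least

$$\exp\{-\beta(\Phi(H_A)-F(q)+O(\sqrt\eta))\}.$$

**Proof.** (i) If the step goes from $y$ to $x$, then (8) shows that (12) holds with $H=\max\{u(x),u(y)\}+\eta$. Here we use $\rho(H)\ge4\rho_0>\eta$.

(ii) Choose $x,y,H$ as in (12), with $H<H_A+\eta$. We first find $x'\in\tilde A$ and $y'\notin\tilde A$ which satisfy (11) and $u(x'),u(y')\le H+2\eta$.

Moving from $x$ to $y$ along the segment, let $z$ be the first point with $u(z)=H+2\eta$. Put $z=y$ if there is none. If $z\notin\tilde A$, the segment $[x,z]$ contains points $x'\in\tilde A$ and $y'\notin\tilde A$ at distance at most $\rho_0$, and they have the required properties. If $z\in\tilde A$, take $x'=z$ and $y'=y$. Indeed, $u(z)-u(x)\ge2\eta$ forces $|z-x|>2s$, and hence

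$$|z-y|+2s\le|x-y|\le\rho(H)=\rho(u(z)-2\eta).$$

Let $q=\pi(x')$, and let the run be at a point $\xi$ which is at $q$. Since $|\xi-x'|\le2\rho_0$, Lemma 5.1 applies to the move from $\xi$ to $x'$. It also applies to the move from $x'$ to $y'$. If $u(y')\le a-\eta$, the run has then entered $L$ and ended. Otherwise, $\rho(u(y')-2\eta)\ge4\rho_0$, and the lemma applies to a third move, from $y'$ to $\pi(y')\notin A$.

We have $u(\xi),u(x')\ge u(q)-\eta$ and $u(\pi(y'))\le u(y')+\eta$. So the positive increments of $F$ in these moves sum to at most

$$\max\{F(x'),F(y')\}-F(q)+O(\eta)\le\Phi(H_A)-F(q)+O(\eta).\qquad\square$$

**Proposition 5.1.** Fix $\delta>0$ and $h>h^*$. Fix $b>a$ such that no station has $u\in(a,b)$. If $\eta$ is small enough, and then $\beta$ is large enough, every run satisfies

$$E[\sigma-j]\le\exp\{\beta(\Phi(h)+\theta_0\max\{-a,0\}+\delta)\}.\tag{13}$$

If also $Y_j\in L$, then, for every $H$ and every $i\ge\beta^2$,

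$$P[\max_{j\le k<\sigma}u(Y_k)\ge H]\le\exp\{-\beta(\Phi(H)-F(Y_j)-\delta)\},\tag{14}$$

$$P[\sigma-j>i]\le i^{-1}\exp\{-\beta(\Phi(b)-F(Y_j)-\delta)\}.\tag{15}$$

**Proof.** Let $\mu_p$ be the expected number of visits to $p$, and put

$$w_p=F(p)+\beta^{-1}\log\mu_p.$$

Stations in $L$ have $\mu_p=0$ and $w_p=-\infty$.

Let $A$ be as above. Call a leg *entering* if it ends, but does not start, with a visit to $A$. Call it *leaving* if it starts, but does not end, with such a visit. Since neither $j$ nor $\sigma$ is a visit, there are equally many legs of the two kinds.

Each success in Lemma 5.3(ii) means that a leaving leg ends within $3n$ steps of the visit. One leaving leg accounts for at most $3n$ successes. So the expected number of leaving legs is at least

$$\exp\{\beta(w_q-\Phi(H_A)-O(\sqrt\eta))\}.$$

By Lemmas 5.3(i) and 5.2, the expected number of entering legs which start with a visit to $p\notin A$ is at most

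$$\exp\{\beta(w_p-\Phi(H_A)+O(\sqrt\eta))\}.$$

The first leg contributes at most 1. If $Y_j\in L$, its contribution also obeys the last bound, with $F(Y_j)$ in place of $w_p$. Comparing the two counts gives

$$\min_{p\in A}w_p\le\max\{W,\max_{p\notin A}w_p\}+O(\sqrt\eta).\tag{16}$$

Here we may always take $W=\Phi(H_A)$, and we may take $W=F(Y_j)$ if $Y_j\in L$.

List the stations with $\mu_p>0$ in decreasing order of $w_p$, and fix one of them, $p$. Applying (16) successively to the initial segments of the list which contain $p$, we obtain

$$w_p\le\max_{A\ni p}\Phi(H_A)+N\,O(\sqrt\eta),\tag{17}$$

$$w_p\le F(Y_j)+N\,O(\sqrt\eta),\qquad\text{if }Y_j\in L.\tag{18}$$

Take $\eta$ so small that the errors here and in Lemma 5.2 are much smaller than $\delta$.

If $p\in A$, the $h$-chain from $p$ given by Lemma 3.1 starts in $\tilde A$ and ends in $L$. Hence $H_A\le u(p)^++h$. By concavity, and since $u(p)>a$,

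$$\Phi(H_A)\le F(p)+\theta_0\max\{-a,0\}+\Phi(h).$$

By (10), $E[\sigma-j]\le(1+1/\kappa)(1+\sum_p\mu_p)$. Thus (17) gives (13).

Summing Lemma 5.2 over all legs and using (18) gives (14).

For (15), the first leg is longer than $i/2$ with probability at most $(1-\kappa)^{i/2-2}$. When $i\ge\beta^2$ and $\beta$ is large, this is less than half the stated bound. The other legs have total expected length at most $(1+1/\kappa)\sum_p\mu_p$, and every visited station has $F(p)\ge\Phi(b)$. The Markov inequality and (18) complete the proof. □

## 6. Proofs of the Results for Monotone Profiles

By Assumption 3.3, for fixed $\eta$ and large $k$, the last two conditions in (7) hold with $\beta=1/c_k$ at all iterations in $[k/4,2k]$.

**Proof of Theorems 4.2(i) and 4.3.** In both theorems, we can choose $h>h^*$ and $\delta_0>0$ with

$$\Phi(h)+3\delta_0<\liminf c_k\log k.$$

For large $k$, put

$$\beta=1/c_k,\qquad T=\lceil2\exp\{\beta(\Phi(h)+2\delta_0)\}\rceil,\qquad T'=\lceil\beta^2\rceil T.$$

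Then $\beta=O(\log k)$ and $T'=o(k)$. Call an event *negligible* if its probability is $O(2^{-\beta^2})$.

*Convergence of the record.* We claim that, for each $\zeta>0$, the event $f^*_{\lceil k/2\rceil}>f^*+\zeta$ is negligible.

Suppose first that $\rho(0)>0$. For each $\ell\in[f^*+\zeta,\max f]$, use Section 5 with $a_0=-1$ and an admissible $a<0$ such that $\theta_0|a|\le\delta_0$. Choose $\eta_\ell<|a|$ for which (13) holds with $\delta=\delta_0$. Finitely many of the intervals $(\ell-\eta_\ell,\ell+\eta_\ell)$ cover $[f^*+\zeta,\max f]$.

While the record stays in one of these intervals, the iterates avoid the corresponding set $L$, and so they form a run. By (13), in each block of $T$ iterations the record leaves the interval with conditional probability at least $1/2$. Failure to leave it within $T'$ iterations is therefore negligible. The record never returns to an interval which it has left. Starting at time $\lceil k/4\rceil$ and using $T'=o(k)$, we obtain the claim.

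In the setting of Theorem 4.3, every iteration $i\in[k/4,k]$ has $R_i\ge r_k$ and $1/t_i\le(\theta_0+1)\beta$. Divide the segment from the current point to a global minimizer into $l=\lceil2\operatorname{diam}X/r_k\rceil$ equal parts. The iterates pass successively through the balls of radius $r_k/4$ around the division points with probability at least

$$[gv(r_k/4)/m(X)]^l\exp\{-l\Omega(\theta_0+1)\beta\}\ge\exp\{-O(1/(c_kr_k))\}=k^{-o(1)}.$$

Here we used $\log(1/r_k)\le1/r_k\le1/c_k$. There is time for $k^{1-o(1)}$ attempts in $[k/4,k/2]$, which proves the claim.

*Decomposition at the last exit.* Now take $\ell=f^*$, fix $a_0>0$, and construct the stations. Let $a_0<a<b$ be such that no station has $u\in[a,b)$. Fix $\delta\in(0,\delta_0]$, and take $\eta$ from Proposition 5.1.

By the claim and (13), outside a negligible event, the record is within $\eta$ of $f^*$ from time $\lceil k/2\rceil$ on, and $Y_j\in L$ for some $j\in[k-T',k]$. Suppose also that $u(Y_k)>b$, and let $j=k-i$ be the last such time. Consider the run which starts at $j$ and ends at the next return to $L$ or at $k+1$, whichever comes first. It reaches level $b$ and has $\sigma-j>i$.

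We sum over the deterministic values of $i$, using (14) for $i<\beta^2$ and (15) for the others. This gives

$$P[u(Y_k)>b]\le O(2^{-\beta^2})+(\beta^2+1+\log T')\,e^{-\beta(\Phi(b)-\delta)}\max_{k/2\le j\le k}E[e^{\beta F(Y_j)};u(Y_j)\le a].\tag{19}$$

The factor $\beta^2+1+\log T'$ is $O(\beta^2)$.

*The exponent.* For $z\ge0$, define

$$\Theta(z)=\Phi(z)+\limsup_{k\to\infty}c_k\log P[u(Y_k)>z],\qquad\bar\Theta(z)=\max\{\Phi(a_0),\sup_{[0,z]}\Theta\}.$$

Dividing $[0,a]$ into short intervals and using $c_j/c_k\to1$, we see that the maximum in (19) is at most $\exp\{\beta(\bar\Theta(a)+o(1))\}$. Since $\delta$ is arbitrary, $\Theta(b)\le\bar\Theta(a)$. So $\bar\Theta$ is constant on every open subinterval of $(a_0,\infty)$ which contains no station value.

For $z'>z$, we also have $\Theta(z')\le\Theta(z)+\theta_0(z'-z)$. Hence $\bar\Theta$ is continuous. As there are finitely many stations, it is constant on $[a_0,\infty)$, with value $\bar\Theta(a_0)=\Phi(a_0)$. Letting $a_0\to0$ gives $\Theta\le0$, which is (6). Since $\Phi(\epsilon)>0$, (3) follows.

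Finally, in Theorem 4.3,

$$|X_{k+1}-Y_k|\le\max\{\rho(f(Y_k)-f^*),r_k\}\to0$$

in probability. The uniform continuity of $f$ gives (4). □

Theorem 4.1(i) is a special case of Theorem 4.2(i).

**Proof of Theorem 4.2(ii).** Put $C=\limsup c_k\log k$. Choose $h'\in(0,h^*)$ with $\Phi(h')>C$. Let $Y_0$ be an $h'$-trap, and put $\ell=f(Y_0)$. Choose a small $a_0>0$, construct the stations, and choose $a_0<a<b<h'$ and $\delta>0$ so that no station has $u\in[a,b)$ and

$$\Phi(b)-\Phi(a)\ge2\delta,\qquad\Phi(h')-\Phi(a)-\delta>C.$$

Let $K$ be large, so that in particular $r_K\le\rho(0)$. With positive probability, $Y_0,\dots,Y_K$ stay in a ball around $Y_0$, of radius at most $\rho(0)/2$, on which $u\le a$. We condition on this event.

Let $\sigma^*$ be the first time at which $u(Y_k)>h'$. Before $\sigma^*$, the trajectory is an $h'$-chain from $Y_0$, because $\rho$ is nondecreasing. So the record equals $\ell$ up to and including time $\sigma^*$.

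If $\sigma^*<\infty$, let $j\ge K$ be the last earlier time with $Y_j\in L$. Consider the run from $j$, with $\beta=1/c_j$, which ends at the first return to $L$, the first change of the record, or time $2j+1$. This run reaches level $h'$ or has $\sigma-j>j$.

Assumption 3.3 gives $\beta=j^{o(1)}$, so that $j\ge\beta^2$. For each deterministic $j\ge K$, (14) and (15) therefore bound the probability of this event by

$$\exp\{-[\Phi(h')-\Phi(a)-\delta]/c_j\}+j^{-1}\exp\{-\delta/c_j\}\le2j^{-1-\gamma},$$

for some $\gamma>0$. The sum over $j\ge K$ is less than 1 when $K$ is large. Hence $\sigma^*=\infty$ with positive probability. □

## 7. Necessity of Monotonicity

We now prove Theorem 4.1(ii). Let $\chi$ be one of the two profiles which is not nondecreasing. Taking the last maximizer of $\chi$ on a suitable interval, we find $0<a<b$ such that

$$\chi(a)>\chi(z),\qquad\forall z\in(a,b].\tag{20}$$

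Keep the notation $\theta=1/\tau$ and (5), and put

$$R_-=\tfrac12\min_{[0,b]}\rho,\qquad R_+=1+\max_{[0,b]}\rho.$$

A *tooth* is a $C^\infty$ function $\psi$ on an interval $[0,\lambda]$ which increases strictly from $a$ to $b$ and then decreases strictly to $a$, with all derivatives vanishing at the endpoints. Its decreasing part is its *outer side*.

Let $f(x)=\varphi(|x|)$, where the smooth function $\varphi$ is built as follows. It is a positive multiple of the square function near 0, and it increases strictly to $a$. It then alternates $J$ *floors*, which are intervals of length $2R_+$ on which $\varphi=a$, with $J-1$ copies of a tooth. The ball $X$ ends with the last floor.

Let $Z_i$ be the spherical shell given by the $i$th floor, and include the central well in $Z_1$. The origin is the unique global minimizer, $f^*=0$, and $B_{a/2}\subset Z_1$. Call an iteration *regular* if

$$|1/(\beta t_k)-\theta(f(Y_k))|\le\eta,\qquad|R_k-\rho(f(Y_k))|\le\eta.\tag{21}$$

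For small $\eta$, a regular iteration has $R_-\le R_k\le R_+$, so no floor can be jumped over.

**Lemma 7.1.** One can choose the tooth, $\eta>0$, and constants $C_0>0$ and $0<C_1<C_2$, all independent of $J$, so that the following holds for regular iterations and large $\beta$. The constants $n_0$ and $\kappa_0>0$ do not depend on $\beta$.

(i) From any point of a tooth, some $Z_i$ is reached within $n_0$ steps with probability at least $\kappa_0$.

(ii) From any point of $Z_i$, $i<J$, the set $Z_{i+1}$ is reached within $n_0$ steps with probability at least $\kappa_0e^{-\beta C_1}$ if $i\ge2$, and at least $\kappa_0e^{-\beta C_0}$ if $i=1$.

(iii) From any point of $Z_{i+1}$, the probability that the next iterate lying in $Z_1\cup\dots\cup Z_J$ belongs to $Z_i$ is at most $e^{-\beta C_2}$.

**Proof.** Let $I$ be an interval of radii of $X$, all within $R_k$ of $|Y_k|$. The part of the support where $|y|\in I$ contains a ball of diameter $|I|$, centered on the ray through $Y_k$. So the candidate has norm in $I$ with a probability bounded below in terms of $|I|$.

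Radial downhill steps of length between $R_-/2$ and $R_-$ now prove (i). Outward steps of this length prove (ii) for $i=1$, since their number is bounded independently of $J$, and each is accepted with probability at least $\exp\{-\beta b(1+\max_{[0,b]}\theta)\}$. For $i\ge2$, we cross the floor, jump to the outer side of the next tooth, and descend. Only the jump is an ascent.

We choose the tooth so that this jump is accepted with probability at least $e^{-\beta C_1}$. We also find $b'\in(a,b)$ and a strictly increasing function $\Psi$ on $[a,b]$, with

$$C_2:=\Psi(b')-\Psi(a)>C_1,$$

which have the following property.

(P) Let $x$ lie on the outer side of a tooth with $f(x)<b'$, or on the following floor. No step from $x$ jumps over the part of that tooth where $f\ge b'$. An ascent from $x$ to a point $y$ of that tooth is accepted with probability at most

$$\exp\{-\beta[\Psi(f(y))-\Psi(f(x))+\eta(f(y)-f(x))]\}.$$

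*Case $\chi=\tau$.* By (20), $\Phi(b)-\Phi(a)>(b-a)\theta(a)$. Place the crest of the tooth at $\rho(a)/2$, and give its outer side a slope of absolute value at most $\alpha$. For small $\eta$, a jump from the preceding floor to just beyond the crest is possible, and we may take

$$C_1=(b-a)(\theta(a)+\eta).$$

Put $b'=b-\alpha R_+$ and $\Psi(z)=\Phi(z)-3\eta z$. Choose $\eta$ small, and then $\alpha$ small, so that $\Psi$ is increasing, $C_2>C_1$, and $\theta$ varies by at most $\eta$ on subintervals of $[a,b]$ of length $\alpha R_+$. The points $x$ in (P) are farther than $R_+$ from the crest, and the ascents in (P) have size at most $\alpha R_+$. Thus (21) gives (P).

*Case $\chi=\rho$.* Put $b'=(a+b)/2$ and $\Psi(z)=\frac12z\min_{[a,b]}\theta$. Choose $a<a'<a''<b'$ with

$$C_1:=(a''-a)(\theta(a)+1)<C_2.$$

By (20), there exist $\lambda_1,\lambda_2$ with

$$\max_{[a',b]}\rho<\lambda_1<\lambda_2<\rho(a).$$

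Choose the tooth so that the wall $\{\psi\ge b'\}$ is an interval of length $\lambda_1$ inside $(0,\lambda_2)$, and so that $\psi(\lambda_2)=a''$ and $\psi(\lambda_2+R_+)=a'$.

For small $\eta$, a jump from the edge of the preceding floor to just beyond $\lambda_2$ is possible, and it is accepted with probability at least $e^{-\beta C_1}$. A point $x$ as in (P) is either farther than $R_+$ from the wall, or has $f(x)\in[a',b']$ and hence a radius smaller than $\lambda_1$. In neither case can it jump over the wall. The acceptance bound in (P) holds when $4\eta\le\min_{[a,b]}\theta$.

It remains to prove (iii). Let

$$V=\exp\{\beta[\Psi(f)-\Psi(a)]\}$$

on the open tooth between $Z_i$ and $Z_{i+1}$, and let $V=0$ elsewhere. Start in $Z_{i+1}$, and stop at the first later iterate which is outside this tooth or has $f\ge b'$. By (P), the mean of $V$ after the first step is at most 1.

Consider a later step, from a point $x$. With probability bounded below, it moves outward by between $R_-/2$ and $R_-$. It then reaches the floor or lowers $f$ by a fixed positive amount, and so at least halves $V$ when $\beta$ is large. By (P), ascents increase the mean of $V$ by at most

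$$V(x)\int_{f(y)>f(x)}\exp\{-\beta\eta[f(y)-f(x)]\}\,D_k(dy).$$

This integral tends to 0 uniformly as $\beta\to\infty$, because the densities are bounded and the level sets of $f$ above $a$ have measure zero. Hence the stopped process is a supermartingale after the first step. It reaches $\{f\ge b'\}$ on this tooth with probability at most $e^{-\beta C_2}$. By (P), it must do so for the event in (iii) to occur. □

**Proof of Theorem 4.1(ii).** Put $\gamma=C_2-C_1$, and choose $J$ with $(J-2)\gamma\ge C_0$. For large $k$, let $\beta=1/c_k=o(\log k)$.

At iterations up to $k$, the radii are bounded below and the inverse temperatures are $O(\beta)$. So any fixed ball in $X$ is reached from any state, in a bounded number of steps, with probability at least $e^{-O(\beta)}=k^{-o(1)}$. Consequently, the following two events have probability tending to 1. First, the record at time $\lceil k/2\rceil$ is so close to 0 that all iterations in $[k/2,2k]$ are regular. This uses the continuity of the profiles and Assumption 3.3. Second, $Z_J$ is visited in $[k-T,k]$, for a suitable $T=e^{O(\beta)}=o(k)$.

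Suppose that the first event holds and that $Y_j\in Z_J$, where $j\in[k-T,k]$. Let $\sigma$ be the next return to $Z_J$ or $k+1$, whichever comes first. Let $\mu_i$ be the conditional expected number of iterations in $[j,\sigma)$ spent in $Z_i$, so that $\mu_J=1$.

For $i<J$, each passage from $Z_{i+1}$ to $Z_i$ opens a period, which closes at the next return to $Z_{i+1}$ or at $\sigma$. By Lemma 7.1(iii), the expected number of periods is at most $\mu_{i+1}e^{-\beta C_2}$. Every iteration spent in $Z_i$ belongs to such a period. By Lemma 7.1(ii), it is followed by the close of that period within $n_0$ steps with at least the probability stated there. Each close is counted at most $n_0$ times, so

$$\mu_i\le(n_0/\kappa_0)e^{-\beta\gamma}\mu_{i+1}\quad(2\le i<J),\qquad\mu_1\le(n_0/\kappa_0)e^{\beta(C_0-C_2)}\mu_2.$$

By the choice of $J$, it follows that $\sum_{i<J}\mu_i=O(e^{-\beta\gamma})$. In particular, $Z_1$ is reached before $\sigma$ with probability $O(e^{-\beta\gamma})$.

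By Lemma 7.1(i), the times between successive iterates in $Z_1\cup\dots\cup Z_J$ have geometric tails, uniformly in $\beta$. The argument used for (15) therefore gives

$$P[\sigma-j>l]=O(l^{-1}e^{-\beta\gamma}),\qquad l\ge\beta^2.$$

Summing over the last time in $Z_J$, as in (19), we conclude that

$$P[Y_k\in B_{a/2}]\le P[Y_k\in Z_1]\le o(1)+O\big((\beta^2+\log T)e^{-\beta\gamma}\big)\to0.\qquad\square$$

## 8. Conclusions

The principle behind Ref. 1 is that worse points should have temperatures and radii at least as large as those of better points. Among continuous positive profiles, and under slow cooling, this principle is exactly the condition for (3) to hold for all continuous objectives on all convex bodies. The two profiles play separate roles in the critical constant $\Phi(h^*)$. The radius determines the height $h^*$ which must be climbed, and the temperature determines the cost of climbing it. When the radius vanishes gradually with the gap, one fixed algorithm concentrates its function evaluations near the optimal set for every such problem.

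We have not treated the borderline case $c_k\log k\to\Phi(h^*)$, nor radius profiles which vanish on an interval. We also do not claim that the condition $c_kr_k\log k\to\infty$ in Theorem 4.3 is necessary.
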